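# A short convergence proof for a nonmonotone algorithm for minimization on closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Francisco and Viloche Bazán proved that every accumulation point of their nonmonotone Levenberg–Marquardt method on a closed set is stationary. They assume a Lipschitz gradient, a bounded level set, bounded model matrices and uniformly positive definite regularization matrices. A short, self-contained proof is given under the same hypotheses, with inexact subproblem solutions and variable memory allowed. It consists of one inequality and a passage to the limit along blocks of consecutive iterates. There is no need to show first that the steps vanish or that the objective values converge.

*MSC:* 65K05, 90C30

*Keywords:* Nonmonotone algorithm; Closed sets; Global convergence; Stiefel manifolds

## 1. Introduction

Nonmonotone methods compare a trial point with the worst of several recent iterates. This permits longer steps, but it complicates the convergence analysis, since the objective may increase. We consider the problem

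$$
\text{minimize } f(x)\quad\text{s.t. } x\in\Gamma, \tag{1}
$$

where $\Gamma\subseteq\mathbb R^n$ is closed and $f$ has a Lipschitz continuous gradient on an open convex set $\Gamma_c\supseteq\Gamma$.

Francisco and Viloche Bazán [1] proposed a regularized method for (1), related to the method of Birgin et al. [2] for convex sets. Their main result [1, Theorem 3] is that all its accumulation points are stationary under Assumptions A1–A3 below. The core of their proof, Lemmas 5–7, follows Grippo et al. [3]. Starting from the indices at which the recent maximum of $f$ is attained, one works backwards and proves two families of limits by a simultaneous induction, using uniform continuity. These limits are transferred to the whole sequence, and stationarity is then obtained by a separate limiting argument.

This induction remains the standard tool. It appears in Kanzow and Mehlitz [4, Proposition 4.1], Qian et al. [5, Proposition 1], Liu et al. [6, Lemma 3.7] and Jia and Wang [7, Proposition 4.1]. Olikier and Waldspurger [8], who treat projected gradient descent under weaker hypotheses, also show that the steps vanish along convergent subsequences before deducing stationarity. The induction can be avoided by replacing the maximum with an average [9], but this changes the algorithm.

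After proving stationarity for a proximal gradient method, Jia and Wang bound the squared step by a multiple of the decrease of the maximum over the next window [7, Proposition 5.1]. Their estimate suggests another route to the theorem. That route gives quantitative information, but it needs a second inequality that bounds the increase of $f$, a recursion across the window, and then the limiting argument for stationarity.

The proof given here needs neither the induction nor the recursion. We take the limit first, along a block of consecutive iterates. This leaves finitely many points, and we look at the first step between them that reaches the limiting reference value. That step must be null, so it must be the initial step of the block. The inequality that shows it is null also shows that its starting point is stationary.

Taking limits of consecutive iterates is a classical device, familiar from Zangwill's convergence theorem [10] and LaSalle's invariance principle [11]. The observation that a step reaching the reference value must be null is used in [6, Lemma 3.8], for the special case in which the reference values are eventually constant. Our contribution is to apply it to the limit block, where it settles the general case at once. The bound on the regularization parameter and the monotonicity of the reference values are obtained as in [1], and both are proved below.

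Section 2 states the algorithm, and Section 3 contains the proof. Section 4 specializes the result to Stiefel manifolds, and Section 5 gives conclusions.

**Notation.** We write $g=\nabla f$ and $\mathbb N=\{0,1,2,\dots\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. A limit along an infinite set $K\subseteq\mathbb N$ is written $\lim_{k\in K}$.

## 2. Preliminaries and model algorithm

We use the notion of stationarity of [1].

**Definition 1.** A point $x^*\in\Gamma$ is *stationary* for (1) if $\langle g(x^*),\alpha'(0)\rangle\ge0$ for every $C^1$ arc $\alpha:[0,b]\to\Gamma$, $b>0$, with $\alpha(0)=x^*$ and $\alpha'(0)\ne0$.

Let $L_f$ be a Lipschitz constant of $g$. We use it only through the following inequality, which follows by integrating $g$ along a segment:

$$
f(y)\le f(x)+\langle g(x),y-x\rangle+\frac{L_f}{2}\|y-x\|^2,\qquad x,y\in\Gamma. \tag{2}
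$$

Fix $\mathcal M\in\mathbb N$. The memory lengths are integers with $m(0)=0$ and $0\le m(k+1)\le\min\{m(k)+1,\mathcal M\}$. The reference value at iteration $k$ is

$$
f^k_{\max}=\max\{f(x^i)\mid k-m(k)\le i\le k\}. \tag{3}
$$

**Algorithm 1** ([1]). Choose $x^0\in\Gamma$, $\eta\in(0,1]$, $\beta_1\in(0,\frac12]$, $L_u\ge L_f$, $\rho_{\rm bound}>0$, $0<\rho_{\min}\le\rho_{\max}<\infty$ and $1<\zeta_1\le\zeta_2<\infty$. Start with $k=0$.

*Step 1.* Choose $\rho\in[\rho_{\min},\rho_{\max}]$.

*Step 2.* If $\rho\le\rho_{\rm bound}$, choose symmetric matrices $B^k_\rho$ and $A^k_\rho$, with $A^k_\rho$ positive definite. Otherwise take $B^k_\rho=L_uI$ and $A^k_\rho=I$.

*Step 3.* Put

$$
\begin{aligned}
\Psi^k_\rho(x)&=\langle g(x^k),x-x^k\rangle+\tfrac12(x-x^k)^TB^k_\rho(x-x^k),\\
Q^k_\rho(x)&=\Psi^k_\rho(x)+\tfrac{\rho}{2}(x-x^k)^TA^k_\rho(x-x^k).
\end{aligned}
$$

*Step 4.* Find $x^k_\rho\in\Gamma$ with

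$$
Q^k_\rho(x^k_\rho)\le\eta\,\min_{z\in\Gamma}Q^k_\rho(z). \tag{4}
$$

If $Q^k_\rho(x^k_\rho)=0$, stop.

*Step 5.* If

$$
f(x^k_\rho)\le f^k_{\max}+\beta_1\Psi^k_\rho(x^k_\rho), \tag{5}
$$

put $x^{k+1}=x^k_\rho$, increase $k$ by one and return to Step 1. Otherwise replace $\rho$ by a number in $[\zeta_1\rho,\zeta_2\rho]$ and return to Step 2.

As in [1], the minimum in (4) is assumed to be attained. Since $Q^k_\rho(x^k)=0$, every trial point that reaches Step 5 satisfies

$$
\Psi^k_\rho(x^k_\rho)\le Q^k_\rho(x^k_\rho)<0. \tag{6}
$$

Thus (5) is the ratio test of [1] with its positive denominator cleared.

## 3. Convergence analysis

The assumptions are those of [1].

**A1.** The level set $\Gamma^0=\{x\in\Gamma\mid f(x)\le f(x^0)\}$ is bounded.

**A2.** For some $\widetilde M>0$, all matrices of Step 2 satisfy $\|A^k_\rho\|_F\le\widetilde M$ and $\|B^k_\rho\|_F\le\widetilde M$.

**A3.** For some $\gamma>0$, all matrices $A^k_\rho$ satisfy $d^TA^k_\rho d\ge\gamma\|d\|^2$ for every $d\in\mathbb R^n$.

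As in [1], the theorem concerns infinite sequences. Finite termination is treated in Remark 3.

**Theorem 1** ([1, Theorem 3]). *Let $\{x^k\}$ be an infinite sequence generated by Algorithm 1 for problem (1), and let A1–A3 hold. Then every accumulation point of $\{x^k\}$ is stationary.*

The proof rests on one inequality. Define

$$
\bar\rho=\max\{\rho_{\max},\zeta_2\rho_{\rm bound}\},\qquad c=\tfrac12\beta_1\rho_{\min}\gamma>0,
$$

$$
q(x,z)=\langle g(x),z-x\rangle+\tfrac12(1+\bar\rho)\widetilde M\,\|z-x\|^2.
$$

The function $q$ is continuous, and $q(x,x)=0$.

**Lemma 1.** *Under A2 and A3, every accepted step satisfies*

$$
f(x^{k+1})+c\|x^{k+1}-x^k\|^2\le f^k_{\max}+\beta_1\eta\,q(x^k,z)\qquad\text{for all } z\in\Gamma. \tag{7}
$$

**Proof.** If $\rho>\rho_{\rm bound}$, then (2) gives $f(x^k_\rho)\le f(x^k)+\Psi^k_\rho(x^k_\rho)$, which implies (5) by (6). So $\rho$ is increased only while $\rho\le\rho_{\rm bound}$. Hence each inner loop is finite, and the accepted $\rho$ lies in $[\rho_{\min},\bar\rho]$. For this $\rho$,

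$$
f(x^{k+1})-f^k_{\max}+c\|x^{k+1}-x^k\|^2
\le\beta_1Q^k_\rho(x^{k+1})
\le\beta_1\eta\,Q^k_\rho(z)
\le\beta_1\eta\,q(x^k,z).
$$

The first inequality follows from (5) and A3, the second from (4), and the third from A2. □

**Proof of Theorem 1.** Taking $z=x^k$ in (7) gives $f(x^{k+1})\le f^k_{\max}$. Every other value in the maximum defining $f^{k+1}_{\max}$ already occurs in (3), because $m(k+1)\le m(k)+1$. Thus $\{f^k_{\max}\}$ is nonincreasing, and all iterates lie in $\Gamma^0$.

Let $x^*$ be an accumulation point. The limit $f_*=\lim_k f^k_{\max}$ is finite, since $f^k_{\max}\ge f(x^k)$ gives $f_*\ge f(x^*)$. By A1 and the closedness of $\Gamma$, there is an infinite set $K\subseteq\mathbb N$ such that

$$
\lim_{k\in K}\,(x^k,x^{k+1},\dots,x^{k+\mathcal M+1})=(y^0,y^1,\dots,y^{\mathcal M+1}),
$$

with $y^0=x^*$ and all $y^j\in\Gamma$. The memory never exceeds $\mathcal M$, so

$$
f_*\le f^{k+\mathcal M+1}_{\max}\le\max_{0\le j\le\mathcal M}f(x^{k+j+1}).
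$$

In the limit along $K$, this shows that $f(y^{j+1})\ge f_*$ for some $j\in\{0,\dots,\mathcal M\}$. Take the smallest such $j$.

Apply (7) at iteration $k+j$ with $z$ fixed, and take the limit along $K$. Since $f(y^{j+1})\ge f_*$, we obtain

$$
c\|y^{j+1}-y^j\|^2\le\beta_1\eta\,q(y^j,z)\qquad\text{for all } z\in\Gamma. \tag{8}
$$

The choice $z=y^j$ gives $y^j=y^{j+1}$. Hence $f(y^j)\ge f_*$, and the minimality of $j$ forces $j=0$. Now (8) says that

$$
q(x^*,z)\ge0\qquad\text{for all } z\in\Gamma. \tag{9}
$$

For an arc $\alpha$ as in Definition 1, put $z=\alpha(t)$ in (9), divide by $t$ and let $t\downarrow0$. The result is $\langle g(x^*),\alpha'(0)\rangle\ge0$. □

The following remarks are not needed for the proof.

**Remark 1.** The limits that [1] establishes beforehand now follow as by-products. Under A1, every infinite set of indices contains a set $K$ along which the blocks converge. For each such $K$, the proof gives $y^1=y^0$ and $f_*\le f(y^1)=f(y^0)\le f_*$. Therefore $\|x^{k+1}-x^k\|\to0$ and $f(x^k)\to f_*$ along the whole sequence.

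**Remark 2.** Theorem 1 remains true if A1 is weakened to $\inf_\Gamma f>-\infty$, although accumulation points may then fail to exist. Indeed, A1 was used only to extract a convergent subsequence of blocks. Inequality (7) with $z=x^k$ gives $c\|x^{k+1}-x^k\|^2\le f(x^0)-\inf_\Gamma f$. So the blocks are bounded along any subsequence on which $x^k\to x^*$.

**Remark 3.** If the algorithm stops at Step 4, then $Q^k_\rho\ge0$ on $\Gamma$ by (4). The argument following (9) then shows that $x^k$ is stationary. The point to return is $x^k$, rather than the trial point $x^k_\rho$ named in [1]. For example, take $\Gamma=\{0\}\cup[1,2]$, $f(x)=-x$, $x^0=0$, $\rho=2\le\rho_{\rm bound}$, $B^0_\rho=0$ and $A^0_\rho=1$. The model $x^2-x$ attains its minimum value $0$ on $\Gamma$ both at $x^0$ and at the nonstationary point $1$.

## 4. Application: minimization on Stiefel manifolds

Let $\Gamma=\{X\in\mathbb R^{n\times p}\mid X^TX=I\}$, with $p\le n$, and use the trace inner product. Let $f$ be twice continuously differentiable on $\mathbb R^{n\times p}$. Then (2) holds with any Lipschitz constant $L_f>0$ of $g$ on a closed ball containing $\Gamma$.

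The spectral projected gradient method of [1, Algorithm 2] uses safeguarded Barzilai–Borwein parameters $\sigma_k$, which lie in a fixed compact subinterval of $(0,\infty)$. It is Algorithm 1 with $\rho_{\rm bound}=L_u$, initial value $\rho=\sigma_k/2$, $A^k_\rho=I$, and $B^k_\rho=(\sigma_k/2)I$ for $\rho\le L_u$. Assumptions A1–A3 therefore hold, and (9) recovers the first order conditions given in [1].

**Corollary 1.** *For $f$ twice continuously differentiable, every accumulation point $X_*$ of this method satisfies $g(X_*)=X_*S$ for some symmetric matrix $S$.*

**Proof.** Write $G=g(X_*)$. For every skew-symmetric $W\in\mathbb R^{n\times n}$, the curve $e^{tW}X_*$ lies in $\Gamma$. By (9), the function $t\mapsto q(X_*,e^{tW}X_*)$ has a minimum at $t=0$, so $\langle G,WX_*\rangle=0$. As $W$ is arbitrary, $GX_*^T=X_*G^T$. Multiplying on the right by $X_*$ gives $G=X_*S$ with $S=G^TX_*$. Finally, $S^T=X_*^TG=S$. □

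## 5. Conclusions

The convergence theorem of [1] follows, under its original hypotheses, from inequality (7) applied to the limit of a block of iterates. The choice of a smallest index replaces Lemmas 5–7 of [1]. Uniform continuity, convergent subsequences of the model matrices and the solution of a limiting subproblem are not needed. Like the original argument, this one is qualitative: it gives neither a rate nor convergence of the whole sequence of iterates.
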